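\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[H\"older stability and rotundity]{H\"older stability and rotundity in the convex feasibility problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

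\begin{abstract}
A solution rule in a Banach space $X$ assigns a point of $A\cap B$ to each pair of closed convex sets with $(\inte A)\cap B\neq\emptyset$. Let $\alpha(X)$ be the supremum of the H\"older exponents of such rules under Attouch-Wets perturbations, with constants that are uniform on pairs satisfying this condition uniformly. Let $\rho(X)$ be the supremum of the numbers $1/q$ such that $X$ has an equivalent uniformly rotund norm of power type $q$.

We determine all the pairs $(\alpha(X),\rho(X))$ for infinite-dimensional $X$: either $0<\rho\le\alpha\le1/2$, or $\rho=0\le\alpha\le1/3$, and each such pair occurs. In particular, rotundity of a prescribed power type is never necessary for stability. For every finite $q$ we construct a space that has a rule with the Hilbertian exponent $1/2$ but no equivalent norm of power type $q$. On the other hand, any rule with exponent greater than $1/3$, however it is defined, forces the space to be superreflexive.
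\end{abstract}

\maketitle

\section{Introduction}

Given two closed convex subsets $A$ and $B$ of a Banach space $X$, the convex feasibility problem asks for a point of $A\cap B$. It is a standard model for systems of convex inequalities and for reconstruction from partial data (see \cite{BB}). Since the sets are rarely known exactly, one would like to bound the error in the solution by the error in the sets.

De Bernardi, Miglierina and Molho \cite{DMM} studied this question for Attouch-Wets perturbations. Their infinite-dimensional results rest on geometric hypotheses. They obtain norm convergence of the perturbed solutions from local uniform rotundity of $A$ at the solution \cite[Theorem~4.5]{DMM}. When $(\inte A)\cap B\neq\emptyset$ and $A\cap B$ is bounded, they obtain weakly convergent subsequences from reflexivity \cite[Proposition~4.7]{DMM}. The later papers \cite{DM1,DM2,BDDM} treat perturbed alternating projections in Hilbert spaces.

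When $(\inte A)\cap B\neq\emptyset$ the solution is usually not unique, so an error estimate requires a rule for choosing one. The classical rule takes the solution of least norm. If the norm is uniformly rotund of power type $q$, this rule is H\"older with exponent $1/q$. See \cite{PY,BL,BR} for uniformly continuous selections obtained from uniform rotundity, and \cite{PY} for the nonexistence of Lipschitz selectors in infinite dimensions.

We ask how much rotundity is really needed when \emph{every} rule is allowed. Let $\alpha(X)$ be the supremum of the H\"older exponents of solution rules in $X$ (Definition~\ref{def:rule}). Let $\rho(X)$ be the supremum of the numbers $1/q$ such that $X$ has an equivalent norm of power type $q$. In both cases $\sup\emptyset=0$. The least-norm rule gives $\rho(X)\le\alpha(X)$, and equality holds in the spaces $\ell_p$, $1<p<\infty$. The general relation is as follows.

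\begin{theorem}\label{thm:main}
As $X$ ranges over the infinite-dimensional Banach spaces, the pair $(\alpha(X),\rho(X))$ ranges exactly over the set
$$\{(\alpha,\rho);\ 0<\rho\le\alpha\le\tfrac12\}\ \cup\ \{(\alpha,0);\ 0\le\alpha\le\tfrac13\}.$$
\end{theorem}

Two results are mainly responsible for the shape of this set. The first is that optimal stability is compatible with arbitrarily poor rotundity: for each $\gamma\in(0,1/2]$ there is a space $X_\gamma$ with a $1/2$-H\"older rule and $\rho(X_\gamma)=\gamma$ (Theorem~\ref{thm:tree}). The rule solves a variational inequality built from the splitting probabilities of random paths in a tree. The second is that rotundity cannot disappear altogether: in a non-superreflexive space, the modulus of continuity $\omega$ of any selector satisfies $\omega(\delta)\,\omega(\delta^2)\ge\delta/6400$ for $0<\delta\le1$ (Theorem~\ref{thm:lower}). Here the selector is an arbitrary map, with no variational or monotone structure.

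Our spaces are related to the James tree space \cite{James} and to the interpolation spaces of Pisier and Xu \cite{PX}. A linear precedent for Theorem~\ref{thm:tree} is Pisier's example \cite{PisEx}, which shows that Rademacher type and cotype do not determine the best power type of a renorming. Theorem~\ref{thm:lower} uses the bases of Brunel and Sucheston \cite{BS}, together with driftless random homeomorphisms of the line in the spirit of \cite{DKNP}. Another nonlinear condition, nontrivial Markov type, was recently shown to force superreflexivity \cite{OAI}; we do not use that result.

Section~\ref{sec:prel} contains the definitions and two general tools. Section~\ref{sec:super} deals with superreflexive spaces and Section~\ref{sec:nonsuper} with the remaining ones. In Section~\ref{sec:examples} we give a nonreflexive example and complete the proof of Theorem~\ref{thm:main}.

\section{Notations and preliminaries}\label{sec:prel}

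All spaces are real. We write $B_X$ for the closed unit ball of $X$ and $\cc(X)$ for the family of its nonempty closed convex subsets. A \emph{polytope} is the convex hull of a nonempty finite set. Put $e(C,D)=\sup_{x\in C}\dist(x,D)$, with $e(\emptyset,D)=0$, and
\begin{align*}
h(C,D)&=\max\{e(C,D),e(D,C)\},\\
h_N(C,D)&=\max\{e(C\cap NB_X,D),e(D\cap NB_X,C)\}.
\end{align*}
Attouch-Wets convergence $C_n\to C$ means that $h_N(C_n,C)\to0$ for all $N\in\N$.

A norm has \emph{power type} $q\in[2,\infty)$ if its modulus of convexity is bounded below by a positive multiple of $\epsilon^q$. Equivalently, for some $\kappa>0$,
\begin{equation}\label{eq:power}
\Bigl\|\frac{x+y}2\Bigr\|^q+\kappa\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in X).
\end{equation}
By Pisier's theorem \cite{Pis}, $X$ is superreflexive if and only if $\rho(X)>0$.

\subsection*{Solution rules and selectors}

For $r\ge1$, let $\mathcal P_r$ be the set of pairs $(A,B)\in\cc(X)^2$ such that $z+\frac1rB_X\subset A$ for some $z\in B\cap rB_X$. Thus $(\inte A)\cap B\ne\emptyset$ if and only if $(A,B)$ belongs to some $\mathcal P_r$.

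\begin{definition}\label{def:rule}
Let $\alpha\in(0,1]$. A \emph{solution rule} is a map $s$ on $\bigcup_r\mathcal P_r$ with $s(A,B)\in A\cap B$. It is \emph{$\alpha$-stable} if for each $r$ there are $N,L$ such that
$$\|s(A,B)-s(A',B')\|\le L\bigl(h_N(A,A')+h_N(B,B')\bigr)^\alpha$$
for all $(A,B),(A',B')\in\mathcal P_r$. We let $\alpha(X)$ be the supremum of those $\alpha$ for which $X$ has an $\alpha$-stable rule.

A \emph{selector} is a map $S$ on a family of sets with $S(C)\in C$. A selector on $\cc(X)$ is \emph{$\alpha$-stable} if for each $r$ there are $N,L$ such that $\|S(C)-S(D)\|\le L\,h_N(C,D)^\alpha$ whenever $C$ and $D$ meet $rB_X$.
\end{definition}

The standard error bound under Slater's condition (cf.\ \cite{Rob}) reduces rules to selectors.

\begin{fact}\label{fact:rule}
$X$ has an $\alpha$-stable solution rule if and only if it has an $\alpha$-stable selector.
\end{fact}

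\begin{proof}
Given $s$, put $S(C)=s(X,C)$. Given $S$, put $s(A,B)=S(A\cap B)$. To check the stability of this rule, let $(A,B),(A',B')\in\mathcal P_r$, let $\delta>h_N(A,A')+h_N(B,B')$, and let $x\in A\cap B\cap NB_X$. Take $a\in A'$ and $b\in B'$ within $\delta$ of $x$, and $z\in B'\cap rB_X$ with $z+\frac1rB_X\subset A'$. For $t=2r\delta$,
$$\frac{b+tz}{1+t}=\frac{a+t\bigl(z+(b-a)/t\bigr)}{1+t}\in A'\cap B',$$
and this point is within $\delta+t(r+N)$ of $x$. By symmetry, $h_N(A\cap B,A'\cap B')\le(1+2r(r+N))\delta$.
\end{proof}

We also recall the estimate for the least-norm rule.

\begin{fact}\label{fact:least}
$\rho(X)\le\alpha(X)$.
\end{fact}

\begin{proof}
Assume \eqref{eq:power}. Let $C,D\in\cc(X)$ meet $rB_X$, let $x,y$ be their points of least norm, and let $\delta=h_N(C,D)$ with $N\ge r$. The midpoint of $x$ and $y$ is within $\delta/2$ of both sets, so its norm is at least $\max\{\|x\|,\|y\|\}-\delta/2$. Hence $\kappa\|x-y\|^q\le qr^{q-1}\delta/2$. Finally, $\alpha$-stability is preserved by equivalent renormings.
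\end{proof}

If a selector $S$ is defined at least on the polytopes in the unit ball of a normed space, put
$$\omega_S(\delta)=\sup\{\|S(P)-S(Q)\|;\ P,Q\text{ such polytopes},\ h(P,Q)\le\delta\}.$$
An $\alpha$-stable selector has $\omega_S(\delta)\le L\delta^\alpha$. Our first tool is an averaging argument on the discrete cube, of a kind familiar from the nonlinear geometry of Banach spaces.

\begin{lemma}\label{lem:cube}
Let $\theta>0$. Suppose that $\|\sum_{i=1}^nt_ix_i\|\le1$ for $t\in[0,1]^n$ and $\|\sum_{i=1}^nt_ix_i\|\ge\theta\max_i|t_i|$ for $t\in\R^n$. Then $\theta\le2\omega_S(8/n)$ for every selector $S$.
\end{lemma}

\begin{proof}
For $y\in\{0,1\}^n$ let $P_y=\{\sum t_ix_i;\ t\in[0,1]^n,\ \|t-y\|_1\le n/4\}$. Suppose that $y'$ differs from $y$ in one coordinate. Replacing $t$ by $(nt+4y')/(n+4)$ shows that $h(P_y,P_{y'})\le8/n$.

Write $S(P_y)=\sum t_i(y)x_i$. The average of $|t_i(y)-y_i|$ over $i$ and $y$ is at most $1/4$. So there are $y,y'$ differing exactly in a coordinate $i$ with $|t_i(y)-y_i|+|t_i(y')-y_i'|\le1/2$. Then $|t_i(y)-t_i(y')|\ge1/2$, and $\|S(P_y)-S(P_{y'})\|\ge\theta/2$.
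\end{proof}

Apply the lemma to the vectors $n^{-1/p}e_i$ of $\ell_p^n$. Using Dvoretzky's theorem for $p=2$, we get
\begin{equation}\label{eq:upper}
\alpha(X)\le\tfrac12\ \text{ if }\dim X=\infty,\qquad \alpha(X)\le\tfrac1p\ \text{ if }X\supset\ell_p.
\end{equation}

\subsection*{Variational inequalities on cones}

Our spaces will be images of cones. Let $K$ be a closed convex cone in a separable Banach space $Z$. Let $\pi$ be a bounded linear map from $Z$ into a space of bounded functions with the supremum norm. Assume that for each $c\in K$ there is $\bar c\in K$ with $\|\bar c\|=\|c\|$ and $\pi\bar c=-\pi c$. Then
\begin{equation}\label{eq:quot}
X=\pi(K),\qquad\|x\|=\inf\{\|c\|;\ c\in K,\ \pi c=x\},
\end{equation}
is a normed space on which point evaluations are continuous. It is complete, since absolutely convergent series lift to $K$.

\begin{definition}\label{def:adm}
Let $q\ge2$. A function $\Gamma:K\times K\to\R$ is \emph{$q$-admissible} if the following conditions hold for some $k>0$ and $a>1$.
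\begin{enumerate}
\item[(A1)] $\Gamma(\cdot,c')$ is continuous, $\Gamma(c,\cdot)$ is affine and $k\|c\|^{a-1}$-Lipschitz, $\Gamma(c,c)=0$, and $\Gamma(c,0)\le0$.
\item[(A2)] For each $R$ there is $\kappa_R>0$ such that
$$\Gamma(c,c')+\Gamma(c',c)\le-\kappa_R\|\pi c-\pi c'\|^q\qquad(\|c\|,\|c'\|\le R).$$
\item[(A3)] If $\{c_n\}\subset K$ is bounded and $\liminf_m\liminf_n\Gamma(c_n,c_m)\ge0$, then there is $c\in K$ such that, along a subsequence, $\pi c_n\to\pi c$ weakly in $X$, $\|c\|\le\liminf\|c_n\|$, and $\limsup\Gamma(c_n,c')\le\Gamma(c,c')$ for all $c'\in K$.
\end{enumerate}
\end{definition}

Condition (A3) is a variant of the pseudomonotonicity of Br\'ezis \cite{Bre}, and the existence part of the next proof is the usual Galerkin argument.

\begin{proposition}\label{prop:VI}
Let $X$ be given by \eqref{eq:quot}, and suppose that a $q$-admissible function exists. Then $X$ has a $1/q$-stable selector. Moreover, for $2\le p<\infty$, the space $X\oplus\ell_p$ has a $1/\max\{p,q\}$-stable selector.
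\end{proposition}

\begin{proof}
Let $Y=X\oplus_1W$, where either $W=\ell_p$, or $W=\{0\}$ and $p=q$. Put $\Theta(c,w)=\|c\|^a+\|w\|^p$. For $C\in\cc(Y)$, the set $K_C=\{(c,w)\in K\times W;\ (\pi c,w)\in C\}$ is nonempty, convex and separable. We look for $(c,w)\in K_C$ such that
\begin{equation}\label{eq:VI}
\Theta(c,w)\le\Gamma(c,c')+\Theta(c',w')
\end{equation}
for all $(c',w')\in K_C$. By (A1), $\Gamma(c,c')\le k\|c\|^{a-1}\|c'\|$. Hence a single instance of \eqref{eq:VI} bounds $\|c\|+\|w\|$ in terms of $\|c'\|+\|w'\|$.

Choose increasing polytopes $P_n\subset K_C$ whose union is dense in $K_C$. By Ky Fan's inequality \cite{Fan}, there is $(c_n,w_n)\in P_n$ satisfying \eqref{eq:VI} for all $(c',w')\in P_n$. This sequence is bounded, so we may assume that $w_n\to w$ weakly and $\Theta(c_n,w_n)\to\Theta_\infty$. For $m\le n$ we have $\Gamma(c_n,c_m)\ge\Theta(c_n,w_n)-\Theta(c_m,w_m)$. Thus (A3) applies and gives $c\in K$. Since $C$ is weakly closed, $(c,w)\in K_C$. Since $\Theta(c,w)\le\Theta_\infty$, inequality \eqref{eq:VI} holds on $\bigcup_nP_n$, and hence on $K_C$. Fix one solution for each $C$ and put $S(C)=(\pi c,w)$.

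Now let $C,D$ meet $rB_Y$, and let $(c,w)$, $(c',w')$ be their solutions. Their norms are bounded by some $N\in\N$ depending only on $r$. So it suffices to treat the case $h_N(C,D)<\delta\le1$. There is $(b,y)\in K\times W$ with $\|b\|+\|y\|<\delta$ and $(c'+b,w'+y)\in K_C$. Test \eqref{eq:VI} at the midpoint of this point and $(c,w)$. We get
$$\Theta(c,w)\le\tfrac12\Gamma(c,c')+\Theta\bigl(\tfrac{c+c'}2,\tfrac{w+w'}2\bigr)+L\delta,$$
where $L$ depends only on $r$. Add the symmetric inequality, and use (A2), the convexity of $\|\cdot\|^a$ and Clarkson's inequality. This gives
$$\tfrac12\kappa_N\|\pi c-\pi c'\|^q+2^{1-p}\|w-w'\|^p\le2L\delta,$$
which is the required estimate.
\end{proof}

\section{Stability of solution rules: the superreflexive case}\label{sec:super}

Fix $\gamma\in(0,1/2]$ and put $k=\sum_{i\ge0}2^{-\gamma i}$. Let $\mathcal T$ be the tree of finite binary words. We write $|u|$ for the length of $u$, and $t\preceq u$ if $u$ extends $t$.

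Let $j\ge0$ and let $2^j$ divide $|t|$. The \emph{block} of order $j$ with root $t$ is
$$\beta=\beta(t,j)=\{u\succeq t;\ |u|<|t|+2^j\}.$$
For each $j$, the blocks of order $j$ partition $\mathcal T$. A \emph{measure on $\beta$} means a signed measure $\mu$ on the last level of $\beta$, and $|\mu|$ is its total variation. We regard $\mu$ as a function on $\mathcal T$: for $u\in\beta$, $\mu(u)$ is the measure of the set of extensions of $u$, and $\mu(u)=0$ for $u\notin\beta$. If $\mu\ge0$, then $|\mu|=\mu(t)$.

Let $Z$ be the space of families $c=(\mu_\beta^+,\mu_\beta^-)_\beta$, with two measures on each block, such that
$$\|c\|^2=\sum_{\beta,\pm}4^{\gamma j(\beta)}|\mu_\beta^\pm|^2<\infty,$$
where $j(\beta)$ is the order of $\beta$. Let $K$ be the cone of families of nonnegative measures, and let $\pi c=\sum_\beta(\mu_\beta^+-\mu_\beta^-)$. At any node, the blocks of order $j$ contribute at most $2\cdot2^{-\gamma j}\|c\|$. Hence $\|\pi c\|_\infty\le2k\|c\|$. We define $X_\gamma$ by \eqref{eq:quot}. It contains all finitely supported functions on $\mathcal T$.

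The first step is to express the difference of two measures by measures on smaller blocks. Let $\beta=\beta(t,j)$ and $1\le i\le j$. Put
$$V_i=\{v\in\beta;\ 2^{j-i+1}\text{ divides }|v|\},\qquad W_i(v)=\{w\succeq v;\ |w|=|v|+2^{j-i}\}.$$
If $v\in V_i$ and $w\in W_i(v)$, then $\beta(w,j-i)\subset\beta$. For nonnegative measures $\mu,\nu$ on $\beta$, let $\sigma=\mu-\nu$, $\tau=\mu+\nu$ and $\phi=\sigma/\tau$, with $0/0=0$. Define
$$Q_0(\mu,\nu)=\sigma(t)^2,\qquad Q_i(\mu,\nu)=\sum_{v\in V_i}\sum_{w\in W_i(v)}\tau(w)^2\bigl(\phi(w)-\phi(v)\bigr)^2.$$
For $c=(\mu_\beta^\pm)$ and $c'=(\nu_\beta^\pm)$ in $K$ and $i\ge0$, let
$$Q_i(c,c')=\sum_{j(\beta)\ge i,\ \pm}4^{\gamma j(\beta)}Q_i(\mu_\beta^\pm,\nu_\beta^\pm).$$

\begin{lemma}\label{lem:decomp}
For $c,c'\in K$ we have $\|\pi c-\pi c'\|\le\sqrt2\sum_{i\ge0}2^{-\gamma i}Q_i(c,c')^{1/2}$.
\end{lemma}

\begin{proof}
We claim that, with the above notation,
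\begin{equation}\label{eq:decomp}
\sigma=\phi(t)\tau+\sum_{i=1}^j\sum_{v\in V_i}\sum_{w\in W_i(v)}\bigl(\phi(w)-\phi(v)\bigr)\,\tau\mathbf 1_{\beta(w,j-i)}.
\end{equation}
Let $u\in\beta$, and let $u_i$ be the root of the block of order $j-i$ containing $u$. Then $u_0=t$ and $u_j=u$. For each $i\ge1$, either $u_i=u_{i-1}$ or $u_i\in W_i(u_{i-1})$. In both cases the $i$-th term of the sum takes the value $(\phi(u_i)-\phi(u_{i-1}))\tau(u)$ at $u$. The right-hand side therefore telescopes to $\phi(u)\tau(u)=\sigma(u)$.

The function $\tau\mathbf 1_{\beta(w,j-i)}$ is a nonnegative measure on $\beta(w,j-i)$ of mass $\tau(w)$. The term $\phi(t)\tau$, to which we assign the index $i=0$, has total variation $|\sigma(t)|$. Apply \eqref{eq:decomp} to all pairs $(\mu_\beta^\pm,\nu_\beta^\pm)$. For fixed $i$ and a fixed sign, the blocks that occur are pairwise distinct, and each carries a measure of constant sign. So the sum of the terms with index $i$ has norm at most $\sqrt2\,2^{-\gamma i}Q_i(c,c')^{1/2}$ in $X_\gamma$.

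At each node, the term indexed by $(j,i)$ is $O(2^{-\gamma j})$, and $i\le j$. We may therefore sum first over $j$ and then over $i$, and the estimate follows.
\end{proof}

Next we control $Q_i$ by the symmetric part of a function whose size does not depend on the depth of the block. For $\mu\ge0$ and $1\le i\le j$, let
$$G_i(\mu,\nu)=\sum_{v\in V_i}\sum_{w\in W_i(v)}\Bigl(\mu(w)\nu(w)-\frac{\mu(w)^2}{\mu(v)}\,\nu(v)\Bigr),$$
and let $G_0(\mu,\nu)=\mu(t)\nu(t)$. These functions are linear in $\nu$. They are continuous in $\mu\ge0$, because $\mu(w)\le\mu(v)$.

\begin{lemma}\label{lem:G}
Let $\mu,\nu\ge0$ and $1\le i\le j$. Then $G_i(\mu,\mu)=0$,
$$|G_i(\mu,\nu)|\le|\mu|\,|\nu|,\qquad\text{and}\qquad Q_i(\mu,\nu)\le-G_i(\mu,\nu)-G_i(\nu,\mu).$$
\end{lemma}

\begin{proof}
Nodes $v$ with $\mu(v)\nu(v)=0$ contribute nothing to these quantities. For the other $v\in V_i$, consider the probability vectors $p_v=(\mu(w)/\mu(v))_{w\in W_i(v)}$ and $p_v'=(\nu(w)/\nu(v))_{w\in W_i(v)}$. Then
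$$G_i(\mu,\nu)=\sum_v\mu(v)\nu(v)\langle p_v,p_v'-p_v\rangle.$$
In particular $G_i(\mu,\mu)=0$, and
$$-G_i(\mu,\nu)-G_i(\nu,\mu)=\sum_v\mu(v)\nu(v)\|p_v-p_v'\|_2^2.$$
A direct computation gives
$$\tau(w)\bigl(\phi(w)-\phi(v)\bigr)=\sigma(w)-\sigma(v)\frac{\tau(w)}{\tau(v)}=\frac{2\mu(v)\nu(v)}{\tau(v)}\bigl(p_v(w)-p_v'(w)\bigr).$$
Since $4\mu(v)\nu(v)\le\tau(v)^2$, the estimate for $Q_i$ follows.

Probability vectors satisfy $\|p\|_2^2\le1$ and $2\langle p,p'\rangle\le1+\|p\|_2^2$. Hence $|\langle p,p'-p\rangle|\le1-\langle p,p'\rangle$. Put $F(l)=\sum_{|u|=l}\mu(u)\nu(u)$. On the levels of $\beta$ this function is nonnegative and nonincreasing, and $F(|t|)=|\mu||\nu|$. Summing over the levels $l$ of $V_i$, we obtain
$$|G_i(\mu,\nu)|\le\sum_l\bigl(F(l)-F(l+2^{j-i})\bigr)\le|\mu||\nu|,$$
because the intervals $[l,l+2^{j-i}]$ are disjoint.
\end{proof}

\begin{lemma}\label{lem:rho}
$\rho(X_\gamma)=\gamma$. In particular, $X_\gamma$ is superreflexive.
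\end{lemma}

\begin{proof}
Let $n=2^j$. For $u\in\beta(\emptyset,j)$, let $x_u$ be the uniform probability measure on the extensions of $u$ of length $n-1$. Then $\|x_u\|\le n^\gamma$. For $|u|<n-1$ we have $x_u=(x_{u0}+x_{u1})/2$, and evaluation at $u0$ gives $\|x_{u0}-x_{u1}\|\ge1/(2k)$. Suppose that an equivalent norm satisfies \eqref{eq:power}. Then its $q$-th power increases by a fixed positive amount from $x_u$ to one of $x_{u0},x_{u1}$. Hence $n-1=O(n^{\gamma q})$, and $q\ge1/\gamma$.

Conversely, let $q>1/\gamma$, so that $q>2$. For a measure $\sigma$ on a block of order $j$ and $0\le i\le j$, let $H_i(\sigma)$ be the sum of $\sigma(u)^2$ over the nodes with $|u|$ divisible by $2^{j-i}$. These nodes occupy $2^i$ levels of the block, so $H_i(\sigma)\le2^i|\sigma|^2$. The identity $\tau(w)(\phi(w)-\phi(v))=\sigma(w)-\sigma(v)\tau(w)/\tau(v)$ gives $Q_i(\mu,\nu)\le2H_i(\mu-\nu)$. The formula
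$$[c]^2=\sum_{\beta,\pm}4^{\gamma j(\beta)}\sum_{i=0}^{j(\beta)}2^{-\gamma qi}H_i(\mu_\beta^\pm)$$
defines a Hilbertian seminorm on $Z$. It is continuous because $\gamma q>1$, and the terms with $i=0$ show that $[c]\ge\|c\|$ on $K$. So $\tn x=\inf\{[c];\ c\in K,\ \pi c=x\}$ is an equivalent norm on $X_\gamma$.

Let $c,c'\in K$ with $[c],[c']\le2$, and put $\eta=[c-c']$. Lemma~\ref{lem:G} gives $Q_i(c,c')\le2\|c\|\|c'\|\le8$ for $i\ge1$, and also $Q_0(c,c')\le\|c\|^2+\|c'\|^2\le8$. By Lemma~\ref{lem:decomp},
$$\|\pi c-\pi c'\|\le4\sum_{i\ge0}2^{-\gamma i}\min\{1,2^{\gamma qi/2}\eta\}\le L\eta^{2/q},$$
where $L$ depends only on $\gamma$ and $q$. For the last step, split the sum where $2^{\gamma i}$ exceeds $\eta^{-2/q}$. By the parallelogram law for $[\,\cdot\,]$, if $\tn x,\tn{x'}\le1$ then
$$\tn{(x+x')/2}^2\le1-\tfrac14L^{-q}\|x-x'\|^q.$$
Thus $\tn\cdot$ has power type $q$.
\end{proof}

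We can now show that $X_\gamma$ attains the best exponent allowed by \eqref{eq:upper}.

\begin{theorem}\label{thm:tree}
For every $\gamma\in(0,1/2]$, the space $X_\gamma$ has a $1/2$-stable solution rule and satisfies $\rho(X_\gamma)=\gamma$. In particular, it has no equivalent norm of power type $q<1/\gamma$.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:rule}, Proposition~\ref{prop:VI} and Lemma~\ref{lem:rho}, it suffices to find a $2$-admissible function. For $c=(\mu_\beta^\pm)\in K$ and $c'=(\nu_\beta^\pm)\in Z$, put
$$\Gamma_1(c,c')=\sum_{\beta,\pm}4^{\gamma j(\beta)}\sum_{i=0}^{j(\beta)}2^{-\gamma i}G_i(\mu_\beta^\pm,\nu_\beta^\pm),\qquad\Gamma(c,c')=\Gamma_1(c,c')-\|c\|^2.$$
The bound $|G_i(\mu,\nu)|\le|\mu||\nu|$ extends to signed $\nu$ by linearity. So $\Gamma_1(c,\cdot)$ is a linear functional of norm at most $k\|c\|$. If a bounded sequence $\{c_n\}\subset K$ converges coordinatewise to $c$, then
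\begin{equation}\label{eq:coord}
\Gamma_1(c_n,c')\to\Gamma_1(c,c')\qquad(c'\in Z).
\end{equation}
Indeed, this holds for finitely supported $c'$, and these are dense. Since $\Gamma_1(c,c)=\|c\|^2$, condition (A1) holds with $a=2$.

By Lemma~\ref{lem:G}, the Cauchy-Schwarz inequality and Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:strong}
-\Gamma(c,c')-\Gamma(c',c)\ge\sum_{i\ge0}2^{-\gamma i}Q_i(c,c')\ge\frac1{2k}\|\pi c-\pi c'\|^2
\end{equation}
for $c,c'\in K$. This is (A2).

Finally, a bounded sequence in $K$ has a subsequence $\{c_n\}$ converging coordinatewise to some $c\in K$ with $\|c\|\le\liminf\|c_n\|$. By dominated convergence, $\pi c_n\to\pi c$ pointwise. Since $X_\gamma$ is reflexive, the convergence is weak. Together with \eqref{eq:coord}, this gives (A3).
\end{proof}

\section{Stability of solution rules: the non-superreflexive case}\label{sec:nonsuper}

In this section $X$ is not superreflexive, $S$ is an arbitrary selector on the polytopes in $B_X$, and $\omega=\omega_S$.

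We use the following theorem of Brunel and Sucheston \cite{BS} (see also \cite{OR}): there is a norm on $c_{00}$, finitely representable in $X$, for which the unit vector basis is \emph{equal signs additive}. We need two properties of such a norm. It is unchanged when the coordinates are spread out in an order preserving way, and it does not increase when two consecutive coordinates are replaced by their sum.

For a linearly ordered set $I$, let $M(I)$ be the space of finitely supported signed measures on $I$, and let $e_t$ be the unit mass at $t$. We norm $\sigma\in M(I)$ by embedding its support increasingly into $\N$. By the two properties, the push-forward under any nondecreasing map between ordered sets is a contraction.

\begin{lemma}\label{lem:equiv}
There is a selector $\tilde S$ on the polytopes in the unit ball of $M(I)$ such that $\omega_{\tilde S}\le2\omega$ and $\tilde S(\Psi P)=\Psi\tilde S(P)$ for every order automorphism $\Psi$ of $I$.
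\end{lemma}

\begin{proof}
Choose linear maps $T_N:M(\{1,\dots,N\})\to X$ with $\|\sigma\|/2\le\|T_N\sigma\|\le\|\sigma\|$. The selectors $S_N(P)=T_N^{-1}S(T_NP)$ satisfy $\omega_{S_N}\le2\omega$. Suppose that the elements of $P$ are supported in $F=\{t_1<\dots<t_m\}\subset I$. For $n_1<\dots<n_m\le N$, let $\iota$ be the isometry induced by $t_i\mapsto n_i$. Put
$$\tilde S(P)=\lim_{n_1}\cdots\lim_{n_m}\lim_N\ \iota^{-1}S_N(\iota P),$$
where all limits are taken in the compact set $P$ along one fixed free ultrafilter on $\N$.

Enlarging $F$ only adds variables on which the expression does not depend. So $\tilde S(P)$ is independent of $F$, and using the same $F$ for two polytopes gives $\omega_{\tilde S}\le2\omega$. Equivariance holds because the definition involves only the order of $F$.
\end{proof}

Put $u_i=e_{2i-1}-e_{2i}\in M(\N)$ and $\lambda(n)=\|u_1+\dots+u_n\|$.

\begin{lemma}\label{lem:lambda}
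\begin{enumerate}
\item[(i)] If $I_1,\dots,I_n$ are disjoint nonempty intervals of $I$ and $\sigma\in M(I)$, then $\sum_i|\sigma(I_i)|\le8n\|\sigma\|/\lambda(n)$.
\item[(ii)] For all $k,n\in\N$ we have $\lambda(k)/\lambda(kn)\le4\omega(8/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Collapsing $\{2i-1,2i\}$ to a point shows that deleting terms from $\sum a_iu_i$ does not increase its norm.

(i) List the intervals in increasing order. Collapse $I_i$ to $3i-1$, the gap preceding it to $3i-2$, and the last gap to $3n+1$. Then do the same with $3i$ in place of $3i-1$. Subtracting the two images of $\sigma$ gives $\|\sum a_iu_i\|\le2\|\sigma\|$, where $a_i=\sigma(I_i)$.

A cyclic shift of the coefficients of $\sum_{i\le n}b_iu_i$ at most doubles the norm, since the result is a sum of translates of two restrictions. Averaging over the shifts, we get $\frac{\lambda(n)}n|\sum b_i|\le2\|\sum b_iu_i\|$. Apply this to the positive and to the negative part of $(a_i)$.

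(ii) Apply Lemma~\ref{lem:cube} to $\tilde S$ and the vectors $x_i=\lambda(kn)^{-1}\sum_{(i-1)k<l\le ik}u_l$, with $\theta=\lambda(k)/\lambda(kn)$.
\end{proof}

The last ingredient is a finite family of homeomorphisms of $\R$. Let $g$ be the increasing homeomorphism that is affine on $[0,1]$ and on $[1,3]$ and satisfies
$$g(0)=0,\qquad g(1)=2,\qquad g(x+3)=g(x)+3.$$
Put $g_j(x)=g(x-j)+j$ and $\mathcal G=\{g_j^\epsilon;\ j=0,1,2,\ \epsilon=\pm1\}$. For $n\in\N$, let
$$U_j=\bigcup_{i=-n}^{n-1}\bigl(3i+j,\ 3i+j+\tfrac32\bigr].$$

\begin{lemma}\label{lem:homeo}
\begin{enumerate}
\item[(i)] For $x\in\R$ we have $\frac16\sum_{f\in\mathcal G}f(x)=x$, and $|f(x)-x|\le1$ for all $f\in\mathcal G$.
\item[(ii)] If $\nu$ is a finite nonnegative measure on $\R$, then
$$\sum_{j=0}^2\bigl(\nu(g_jU_j)-\nu(g_j^{-1}U_j)\bigr)\ge\nu\bigl((-2n,2n)\bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions $g(x)-x$ and $g^{-1}(x)-x$ are $3$-periodic and affine between consecutive integers. Their values at $0,1,2$ are $0,1,\frac12$ and $0,-\frac12,-1$, respectively. These six numbers lie in $[-1,1]$ and add up to $0$.

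(ii) We have $g(3/2)=9/4$ and $g^{-1}(3/2)=3/4$. Hence $g_j^{-1}U_j\subset g_jU_j$, and the difference contains $(3i+j+1,3i+j+2]$ for $-n\le i<n$. As $i$ and $j$ vary, these intervals cover $(-3n+1,3n+1]$.
\end{proof}

A random product of $n^2$ elements of $\mathcal G$ moves a point by only about $n$. The next proof exploits this on a graph of large girth, where no selector can favour a direction along most of the edges.

\begin{theorem}\label{thm:lower}
Let $X$ be a non-superreflexive Banach space, and let $S$ be any selector on the polytopes in $B_X$. Then
$$\omega_S(\delta)\,\omega_S(\delta^2)\ge\frac{\delta}{6400}\qquad(0<\delta\le1).$$
Consequently $\omega_S(\delta)$ is not $o(\delta^{1/3})$ as $\delta\to0$, and $\alpha(X)\le1/3$.
\end{theorem}

\begin{proof}
Fix $n\in\N$ and put $m=n^2$. By \cite{ES}, there is a finite $100$-regular graph of girth greater than $2m+2$. Let $d$ be its path metric. Let $\Omega$ be the set of all labellings $\xi$ of the oriented edges by elements of $\mathcal G$ such that $\xi_{uv}=\xi_{vu}^{-1}$. We give $\Omega$ the uniform probability and put $k=|\Omega|$.

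If $d(v,w)\le m+1$, there is a unique geodesic $v=v_0,\dots,v_r=w$. Put
$$x_{vw}(\xi)=\xi_{v_0v_1}\circ\dots\circ\xi_{v_{r-1}v_r}(0).$$
The labels along the geodesic are independent and uniform in $\mathcal G$. By Lemma~\ref{lem:homeo}(i), $x_{vw}$ is the endpoint of a martingale that starts at $0$ and makes $r$ steps of size at most $1$. Hence
\begin{equation}\label{eq:var}
\E\,x_{vw}^2\le d(v,w).
\end{equation}
By the girth assumption, $x_{vw}=\xi_{vu}(x_{uw})$ whenever $u,v$ are adjacent and $d(u,w)\le m$.

\smallskip
\emph{The polytopes.} Order $\Omega$ arbitrarily, and order $I=\Omega\times(\R\cup\{\infty\})$ lexicographically. In $M(I)$ consider the unit vectors
$$z_{vw}=\frac1{\lambda(k)}\sum_{\xi\in\Omega}\bigl(e_{(\xi,x_{vw}(\xi))}-e_{(\xi,\infty)}\bigr)$$
and the polytopes
$$P_v=\frac1m\sum_{r=1}^m\conv\{z_{vw};\ d(v,w)\le r\}.$$
For adjacent $u,v$, let $\Psi_{vu}$ be the order automorphism $(\xi,x)\mapsto(\xi,\xi_{vu}(x))$ of $I$, fixing the points $(\xi,\infty)$. Then
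$$\Psi_{vu}P_u=\frac1m\sum_{r=1}^m\conv\{z_{vw};\ d(u,w)\le r\}.$$
The ball of radius $r$ about either of $u,v$ lies in the ball of radius $r+1$ about the other. So if $\frac1m(y_1+\dots+y_m)$ belongs to one of $P_v$, $\Psi_{vu}P_u$, with $y_r$ in the $r$-th summand, then $\frac1m(z_{vv}+y_1+\dots+y_{m-1})$ belongs to the other. Thus $h(P_v,\Psi_{vu}P_u)\le2/m$, and Lemma~\ref{lem:equiv} gives
\begin{equation}\label{eq:close}
\|\tilde S(P_v)-\Psi_{vu}\tilde S(P_u)\|\le2\omega(2/m).
\end{equation}

\smallskip
\emph{Choice of an edge.} Write $\tilde S(P_v)=\sum_wp_v(w)z_{vw}$, where $p_v$ is a probability vector on the ball of radius $m$ about $v$. Note that $p_v$ does not depend on $\xi$. For a neighbour $u$ of $v$, let $\eta_{vu}$ be the $p_v$-mass of the vertices whose geodesic from $v$ starts with the edge $vu$. Since $\sum_u\eta_{vu}\le1$ for each $v$, averaging yields an edge with
$$\eta_{vu}+\eta_{uv}\le1/50.$$
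Fix this edge and put $\sigma=\tilde S(P_v)-\Psi_{vu}\tilde S(P_u)$.

Let $\nu_v=\sum_wp_v(w)e_{x_{vw}}$, a random probability measure on $\R$, and define $\nu_u$ in the same way. Write $\xi_{vu}=g_j^\epsilon$, so that $j$ and $\epsilon$ are random, and consider
$$Y(\xi)=\epsilon\bigl(\nu_v(U_j)-\nu_u(g_j^{-\epsilon}U_j)\bigr)=\epsilon\,\lambda(k)\,\sigma(\{\xi\}\times U_j).$$

\smallskip
\emph{Lower bound for $\E Y$.} Let $\nu_v',\nu_u'$ be obtained from $\nu_v,\nu_u$ by deleting the terms whose geodesic uses the chosen edge. Let $Y'$ be defined from them as $Y$ was. Then $|Y-Y'|\le1/50$. The measures $\nu_v',\nu_u'$ depend only on the labels of the other edges. When we average over $(j,\epsilon)$, the term containing $\nu_v'$ therefore vanishes. By Lemma~\ref{lem:homeo}(ii), \eqref{eq:var} and Chebyshev's inequality,
$$\E Y'\ge\frac16\,\E\,\nu_u'\bigl((-2n,2n)\bigr)\ge\frac16\Bigl(\frac34-\frac1{50}\Bigr).$$
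Hence $\E Y\ge1/10$.

\smallskip
\emph{Upper bound for $\E Y$.} The sets $\{\xi\}\times U_{j(\xi)}$ consist of $2kn$ disjoint intervals altogether. By Lemma~\ref{lem:lambda} and \eqref{eq:close},
$$\E Y\le\frac{\lambda(k)}k\cdot\frac{16kn}{\lambda(2kn)}\,\|\sigma\|\le128\,n\,\omega(4/n)\,\omega(2/n^2).$$
So $\omega(4/n)\,\omega(2/n^2)\ge1/(1280n)$ for every $n$. It remains to take $n=\lceil4/\delta\rceil\le5/\delta$.
\end{proof}

\section{Examples and final remarks}\label{sec:examples}

To finish the classification we need to know that the exponent in Theorem~\ref{thm:lower} cannot be lowered. The space below is a version of a real interpolation space between the sequences of bounded variation and $c_0$, as studied in \cite{PX}.

For a sequence $f=(f(t))_{t\ge1}$, put $f(0)=0$ and
$$\nabla f(t)=|f(t)-f(t-1)|+|f(t+1)-f(t)|\qquad(t\ge1).$$

\begin{example}\label{ex:nonreflexive}
Let $Z$ be the space of sequences $c=(f_j,m_j)_{j\ge0}$ in $c_0\times\ell_1$ such that
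$$\|c\|^3=\sum_j\|(f_j,m_j)\|_j^3<\infty,\qquad\|(f,m)\|_j=\max\{2^j\|f\|_\infty,4^{-j}\|m\|_1\}.$$
Let $K=\{c\in Z;\ m_j\ge\nabla f_j\text{ for all }j\}$ and $\pi c=\sum_jf_j$, and define $X_0$ by \eqref{eq:quot}. Then:
\begin{enumerate}
\item[(i)] $X_0$ is not reflexive;
\item[(ii)] there is a function on $K\times K$ that is $q$-admissible for every $q>3$.
\end{enumerate}
\end{example}

\begin{proof}
(i) The indicators of $\{1,\dots,n\}$ have norm at most $3$. They converge pointwise to a sequence outside $c_0$, whereas $X_0\subset c_0$.

(ii) Consider the trilinear form $\Lambda(c,c',c'')=\sum_{j,t}f_j(t)f_j'(t)m_j''(t)$. By H\"older's inequality it has norm at most $1$. Put
$$\Gamma(c,c')=2\Lambda(c,c',c)-\Lambda(c,c,c')-\Lambda(c,c,c).$$
Condition (A1) holds with $a=k=3$. Moreover,
$$-\Gamma(c,c')-\Gamma(c',c)=\Lambda(c-c',c-c',c+c')=:D(c,c').$$

\smallskip
\emph{Proof of} (A2). For a bounded sequence $y$, let
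$$E(y)=\sum_{t\ge1}y(t)^2\nabla y(t)=\sum_{t\ge0}\bigl(y(t)^2+y(t+1)^2\bigr)|y(t+1)-y(t)|.$$
Since $|u^3-v^3|\le\frac32(u^2+v^2)|u-v|$ and $y(0)=0$, we have
\begin{equation}\label{eq:sup}
\|y\|_\infty^3\le\tfrac32E(y).
\end{equation}
Let $\|c\|,\|c'\|\le R$. Put $y_j=f_j-f_j'$ and $a_j=\|(f_j,m_j)\|_j+\|(f_j',m_j')\|_j$. As $\nabla y_j\le m_j+m_j'$,
$$\sum_jE(y_j)\le D(c,c'),\qquad\|y_j\|_\infty\le2^{-j}a_j,\qquad\|\nabla y_j\|_1\le4^ja_j.$$
Fix $l\in\N$ and put $b_j=2E(y_j)^{1/3}+2^{-l}a_j$. If $b_j=0$, then $y_j=0$. Otherwise let $y_j^{(i)}$ be the truncation of $y_j$ to $[-2^{-i}b_j,2^{-i}b_j]$, and let $i_0=\max\{0,j-l\}$. The two bounds for $\|y_j\|_\infty$ give $y_j^{(i_0)}=y_j$. Hence $y_j=\sum_{i=i_0}^{j+l}y_{j,i}$, where
$$y_{j,i}=y_j^{(i)}-y_j^{(i+1)}\quad(i<j+l),\qquad y_{j,j+l}=y_j^{(j+l)}.$$

Clearly $\|y_{j,i}\|_\infty\le2^{-i}b_j$. For $i<j+l$ we have $y_{j,i}=\psi\circ y_j$, where $\psi$ is $1$-Lipschitz and vanishes on $[-\theta,\theta]$, with $\theta=2^{-i-1}b_j$. So $|\psi(u)-\psi(v)|\le\theta^{-2}(u^2+v^2)|u-v|$, and
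$$\|\nabla y_{j,i}\|_1\le2\theta^{-2}E(y_j)\le4^ib_j.$$
Also $\|\nabla y_{j,j+l}\|_1\le4^ja_j\le4^{j+l}b_j$. Thus $\|(y_{j,i},\nabla y_{j,i})\|_i\le b_j$ in all cases. Grouping the pieces according to the value of $i-j\in[-l,l]$, we obtain
$$\|\pi c-\pi c'\|\le(2l+1)\Bigl(\sum_jb_j^3\Bigr)^{1/3}\le(2l+1)\bigl(2D(c,c')^{1/3}+2^{1-l}R\bigr).$$
If $D(c,c')=0$, let $l\to\infty$. Otherwise, since $D(c,c')\le(2R)^3$, we may choose $2^{-l}$ comparable to $D(c,c')^{1/3}/R$. This gives (A2) for every $q>3$.

\smallskip
\emph{Proof of} (A3). Let $c_n=(f_{n,j},m_{n,j})_j$ be as in (A3). Passing to a subsequence, we may assume that $c_n\to c=(f_j,m_j)_j$ coordinatewise and that $\Lambda(c_n,c_n,c_n)\to\Lambda_\infty$. For the moment we know only that $f_j\in\ell_\infty$. The formulas for the norm, $\Lambda$ and $D$ still make sense, $m_j\ge\nabla f_j$, and $\|c\|\le\liminf\|c_n\|$. Put $\Lambda_0=\Lambda(c,c,c)$.

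Approximating $c'\in K$ by finitely supported elements of $Z$, we see that
\begin{equation}\label{eq:limit}
\Gamma(c_n,c')\to2\Lambda(c,c',c)-\Lambda(c,c,c')-\Lambda_\infty.
\end{equation}
Only the $\ell_1$-components of the last argument enter $\Lambda$. So the same approximation shows that $\Lambda(c,c_n,c)$ and $\Lambda(c_n,c_n,c)$ tend to $\Lambda_0$. The hypothesis of (A3) now reads
$$\Lambda_\infty+\limsup_n\Lambda(c,c,c_n)\le2\Lambda_0.$$
By Fatou's lemma, $\Lambda_\infty\ge\Lambda_0$ and $\liminf_n\Lambda(c,c,c_n)\ge\Lambda_0$. Hence $\Lambda_\infty=\Lambda_0=\lim_n\Lambda(c,c,c_n)$.

The terms of the series $D(c_n,c)$ tend to $0$, and they are dominated by $2(f_{n,j}^2+f_j^2)(m_{n,j}+m_j)$. The sums of these majorants tend to $8\Lambda_0$, which is the sum of their pointwise limits. By the generalized dominated convergence theorem, $D(c_n,c)\to0$. By \eqref{eq:sup}, $f_{n,j}\to f_j$ uniformly for each $j$. So $f_j\in c_0$ and $c\in K$. Now (A2) gives $\pi c_n\to\pi c$ in norm, and \eqref{eq:limit} gives $\Gamma(c_n,c')\to\Gamma(c,c')$.
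\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:least} and \eqref{eq:upper}, $\rho(X)\le\alpha(X)\le1/2$. If $\rho(X)=0$, then $X$ is not superreflexive, and $\alpha(X)\le1/3$ by Theorem~\ref{thm:lower}. It remains to realize each pair.

If $0<\rho\le\alpha\le1/2$, take $X=X_\rho\oplus\ell_{1/\alpha}$. The function in the proof of Theorem~\ref{thm:tree} is $2$-admissible, so Proposition~\ref{prop:VI} and \eqref{eq:upper} give $\alpha(X)=\alpha$. Inequality \eqref{eq:power} passes to subspaces and to $\ell_q$-sums of two spaces. Hence $\rho(X)=\min\{\rho,\alpha\}=\rho$ by Lemma~\ref{lem:rho}.

If $0<\alpha\le1/3$, take $X=X_0\oplus\ell_{1/\alpha}$. Example~\ref{ex:nonreflexive}, Proposition~\ref{prop:VI} and \eqref{eq:upper} give $\rho(X)=0$ and $\alpha(X)=\alpha$.

Finally, Lemma~\ref{lem:cube} with $\theta=1$ gives $\alpha(c_0)=\rho(c_0)=0$.
\end{proof}

\begin{remark}
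The spaces $X_\gamma$ also separate strong monotonicity from rotundity. There are a map $T:X_\gamma\to X_\gamma^*$ and a constant $L$ such that
$$\|Tx\|\le L\|x\|,\qquad\langle Tx-Tx',x-x'\rangle\ge\frac{\|x-x'\|^2}{2k},$$
with $k$ as in Section~\ref{sec:super}. Indeed, let $c$ solve \eqref{eq:VI} for $C=\{x\}$, so that $\|c\|\le(k+1)\|x\|$. The function
$$y\mapsto\inf\{\Gamma(c,c')+\|c'\|^2-\|c\|^2;\ c'\in K,\ \pi c'=x+y\}$$
is convex, vanishes at $0$, and is at most $(k+2)\|c\|\|y\|+\|y\|^2$. Let $Tx$ be one of its subgradients at $0$, and apply \eqref{eq:strong}.
\end{remark}

\begin{remark}
Our rules require $(\inte A)\cap B\neq\emptyset$, but they yield approximate minimal distance points for arbitrary $A,B\in\cc(X)$ contained in $B_X$. Fix $\epsilon\in(0,1)$, and let $\hat A$ be the closure of $A+(\dist(A,B)+\epsilon)B_X$. Then $(\hat A,B)\in\mathcal P_{2/\epsilon}$, and $\hat A$ is a Lipschitz function of $(A,B)$ for the Hausdorff distance. An $\alpha$-stable rule therefore gives a point $b=s(\hat A,B)\in B$ with $\dist(b,A)\le\dist(A,B)+\epsilon$. This point is an $\alpha$-H\"older function of $(A,B)$, with a constant depending on $\epsilon$.
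\end{remark}

\end{document}
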